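# A Short Proof of Southward Descent in the Projected Weber Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that demand points on the Northern Hemisphere are drawn on an equirectangular map centered on the meridian of their spherical Weber point. Suppose also that this point is not a demand point, that it lies strictly between the equator and the pole, and that some demand point lies off its meridian. Ohsawa (1995) showed that a small southward move from this point lowers the planar cost if the standard parallel passes through it, or if the data are symmetrical about it. We derive both results from one line of inequalities, using only $\cot \ell<1/\ell<1/\sin \ell$ and the convexity of the tangent. Two examples show that the standard parallel cannot be arbitrary for general data, and that the planar Weber point itself need not lie to the south.

**Key words**

Weber model; equirectangular projection; descent direction

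## 1. INTRODUCTION

A Weber point minimizes the weighted sum of distances to given demand points. Drezner and Wesolowsky (1978), Litwhiler and Aly (1979) and Katz and Cooper (1980) studied this problem for great circle distances. When the distances are measured on a map instead, the solution moves. Ohsawa (1995) observed in European, American and Japanese data that it usually moves south. His main theoretical result explains this tendency. At the image of the spherical Weber point, south is a descent direction of the planar cost in two cases:

- when the data are symmetrical (his Proposition 1);
- when the standard parallel passes through that point (his Proposition 2).

Ohsawa's argument, the only one we know, has three ingredients. His Property 1 transfers the spherical model to an orthographic map. His Property 2, stated without a detailed proof, says that great circles become concave curves on the equirectangular map. His Property 3 compares the two maps. It is obtained by solving for the latitude along a great circle, taking a limit by l'Hospital's rule, and applying Property 2.

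The purpose of this paper is to prove both propositions with none of these ingredients. We keep Ohsawa's idea of comparing the sines of the directions to the demand points term by term, and our two slopes are essentially his $T_O$ and $T_E$. The formula for the spherical slope is the classical cotangent formula for the initial course of a great circle. It is also familiar in navigation that great circles bend poleward on a chart; Sinzi and Kubo (1967) give series expansions for the angle between chord and tangent on the Mercator chart. Our contribution is the direct estimate (4) below. It involves only the two endpoints, so the curve between them never has to be studied.

Section 2 sets up the two models, and Section 3 proves the result. Section 4, on which the proof does not depend, gives the two examples and treats other cylindrical maps. Section 5 concludes, and the Appendix checks the boundary positions of a demand point.

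Following Ohsawa, we write $\{\phi,\lambda\}$ for latitude and longitude, and $(x,y)$ for Cartesian coordinates.

## 2. WEBER MODELS AND MAP PROJECTIONS

### Spherical Weber model

Let finitely many demand points $\{\phi_i,\lambda_i\}$, $i\in I$, with weights $\omega_i>0$ lie on the unit sphere. The spherical cost is

$$g(\phi,\lambda)=\sum_{i\in I}\omega_iA_i,\qquad \cos A_i=\cos\phi\cos\phi_i\cos(\lambda-\lambda_i)+\sin\phi\sin\phi_i ,$$

where $A_i\in[0,\pi]$. A local minimizer of $g$ is called a *spherical Weber point*. We work under Ohsawa's assumptions:

(a1) $0\le\phi_i\le\pi/2$ for all $i$. A demand point at the pole may be given any longitude.

(a2) $P=\{\phi^*,\lambda^*\}$ is a spherical Weber point, it is not a demand point, and $0<\phi^*<\pi/2$.

(a3) The map is centered on the meridian of $P$. We measure longitudes from it, so that $\lambda^*=0$ and $-\pi<\lambda_i\le\pi$.

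The data are *symmetrical* on $P$ if they can be grouped into pairs of equal weight such that the shorter great circle arc joining each pair passes through $P$.

For a nonzero vector $(u,v)$, call $v/|u|$ its *slope*, read as $\pm\infty$ according to the sign of $v$ when $u=0$. Then

$$\frac{v}{\sqrt{u^2+v^2}}=\sigma\!\left(\frac{v}{|u|}\right),\qquad\text{where}\quad \sigma(t)=\frac{t}{\sqrt{1+t^2}},\quad \sigma(\pm\infty)=\pm1 .$$

The function $\sigma$ is odd and strictly increasing on $[-\infty,\infty]$.

In the orthonormal frame (east, north, up) at $P$, the $i$-th demand point has coordinates $(E_i,N_i,\cos A_i)$, where

$$E_i=\cos\phi_i\sin\lambda_i,\qquad N_i=\cos\phi^*\sin\phi_i-\sin\phi^*\cos\phi_i\cos\lambda_i .$$

Hence $\sin A_i=\sqrt{E_i^2+N_i^2}$, which is positive by (a1) and (a2). The shorter arc to that point leaves $P$ in the direction $(E_i,N_i)$, with slope

$$s_i=N_i/|E_i| .$$

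At $P$ we have $\partial(\cos A_i)/\partial\phi=N_i$, so $\partial A_i/\partial\phi=-N_i/\sin A_i=-\sigma(s_i)$. Since $P$ is a local minimizer,

$$\sum_{i\in I}\omega_i\,\sigma(s_i)=0. \tag{1}$$

### Equirectangular projection and planar Weber model

The equirectangular projection with standard parallel $\theta\in[0,\pi/2)$ sends $\{\phi,\lambda\}$ to $(\lambda\cos\theta,\phi)$. The planar cost is

$$f(x,y)=\sum_{i\in I}\omega_i\sqrt{(x-\lambda_i\cos\theta)^2+(y-\phi_i)^2},$$

and its minimizers are the *planar Weber points*. On the map, the segment from the image $(0,\phi^*)$ of $P$ to the $i$-th demand point has slope

$$m_i=\frac{\phi_i-\phi^*}{|\lambda_i|\cos\theta}.$$

Differentiating $f$ gives

$$\frac{\partial f}{\partial y}(0,\phi^*)=-\sum_{i\in I}\omega_i\,\sigma(m_i). \tag{2}$$

South is a descent direction when this derivative is positive.

## 3. THEORETICAL RESULTS

### Comparison of the slopes

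Put $\kappa=\cos\phi^*/\cos\theta>0$.

**Property A.** *Under (a1)–(a3), for every $i\in I$,*

$$m_i\le\kappa s_i, \tag{3}$$

*and the inequality is strict if $\lambda_i\ne0$.*

*Proof.* Write $\ell=|\lambda_i|$, and suppose that $0<\ell<\pi$ and $\phi_i<\pi/2$. The remaining positions are immediate and are checked in the Appendix. We have

$$\frac{s_i}{\cos\phi^*}=\frac{\tan\phi_i}{\sin\ell}-\tan\phi^*\cot\ell\;>\;\frac{\tan\phi_i-\tan\phi^*}{\ell}\;\ge\;\frac{\phi_i-\phi^*}{\ell\cos^2\phi^*}. \tag{4}$$

The first inequality holds because $\cot\ell<1/\ell<1/\sin\ell$ on $(0,\pi)$, while $\tan\phi_i\ge0$ and $\tan\phi^*>0$. The second holds because $\tan$ is convex on $[0,\pi/2)$, and so lies above its tangent line at $\phi^*$. Multiplying (4) by $\cos^2\phi^*/\cos\theta$ gives $\kappa s_i>m_i$. □

### Direction of descent

Suppose that some $\lambda_i\neq0$. Since $\sigma$ is strictly increasing, (2) and Property A give

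$$\frac{\partial f}{\partial y}(0,\phi^*)\;>\;-\sum_{i\in I}\omega_i\,\sigma(\kappa s_i). \tag{5}$$

If $\theta=\phi^*$, then $\kappa=1$, and the right side of (5) is zero by (1).

If the data are symmetrical, the arcs to the two members of a pair leave $P$ in opposite directions, and therefore have opposite slopes. Since $\sigma$ is odd, the right side of (5) cancels in pairs, whatever the value of $\kappa$.

This proves the main result.

**Proposition A.** *Assume (a1)–(a3), and assume that $\lambda_i\ne0$ for some $i$. Suppose that either*

*(i) $\theta=\phi^*$, or*

*(ii) the data are symmetrical on $P$, and $\theta\in[0,\pi/2)$ is arbitrary.*

*Then $\frac{\partial f}{\partial y}(0,\phi^*)>0$. In particular, $f(0,\phi^*-\epsilon)<f(0,\phi^*)$ for all sufficiently small $\epsilon>0$.*

Case (i) is Ohsawa's Proposition 2, and case (ii) is his Proposition 1. His Property 3 is the case $\kappa=1$ of Property A, applied to each point of an arc issuing from $P$.

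The assumption that some $\lambda_i\ne0$ is tacit in his paper, and it is necessary. If every $\lambda_i$ is zero, then $m_i=s_i$ for all $i$. The derivative (2) then vanishes by (1), and the convex function $f$ does not decrease southward.

The restriction on $\phi^*$ in (a2) excludes only trivial cases. If $\phi^*=\pi/2$, a small southward step on the map shortens every distance. If $\phi^*\le0$, it lengthens every distance.

## 4. INTERPRETATIONS

### The choice of the standard parallel

As printed, Ohsawa's Proposition 2 begins by fixing the standard parallel but ends with a clause allowing every $\theta$. His derivation and his concluding section concern $\theta=\phi^*$, and we have read the proposition in that way. The following example shows that it is false for every other value of $\theta$.

**Example 1.** Fix $\phi^*\in(0,\pi/2)$ and $\theta\ne\phi^*$, so that $\kappa\neq1$. Place three unit weights at a small distance $\delta$ from $P$, at the azimuths $\alpha_i=0,\pm2\pi/3$ measured from north.

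The three unit directions sum to zero, so $P$ is a stationary point of $g$. The Hessian of $A_i$ at $P$ has eigenvalue $0$ along the $i$-th arc and $\cot\delta>0$ across it. The sum of the three Hessians is thus positive definite, and $P$ is a spherical Weber point.

As $\delta\to0$,

$$\phi_i-\phi^*=\delta\cos\alpha_i+O(\delta^2),\qquad \lambda_i\cos\phi^*=\delta\sin\alpha_i+O(\delta^2).$$

Thus one slope $m_i$ equals $+\infty$ and the other two tend to $-\kappa/\sqrt3$. By (2),

$$\frac{\partial f}{\partial y}(0,\phi^*)\longrightarrow\frac{2\kappa}{\sqrt{3+\kappa^2}}-1 .$$

This limit is negative if $\kappa<1$. The azimuths $\pi,\pm\pi/3$ give the opposite limit, which is negative if $\kappa>1$. In either case we obtain data for which south is an ascent direction.

### The position of the planar Weber point

Ohsawa's propositions, like Proposition A, concern a descent direction. His informal conclusions go further and place the planar Weber point south of $P$. This can fail even when (i) and (ii) both hold.

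The example uses the classical solution for four equal weights; see Morrison (2010) for the planar case. If the shortest paths $Q_1Q_2$ and $Q_3Q_4$ meet in exactly one point, then that point is the unique minimizer, by the triangle inequality applied to each pair.

**Example 2.** The great circles $\tan\phi=\cos\lambda+k\sin\lambda$ pass through $P=\{\pi/4,0\}$. On the circle with $k=1$, take

$$Q_1=\{0,-\pi/4\},\qquad Q_2=\{\arctan\sqrt2,\ \pi/4\}.$$

On the circle with $k=1/2$, take the point $Q_3$ at longitude $-\delta<0$, and

$$Q_4=\{\arctan(3\sqrt2/4),\ \pi/4\}.$$

With unit weights and small $\delta$, the data are symmetrical on $P$, and $P$ is the global minimizer of $g$.

On the map, for any $\theta$, the segment $Q_1Q_2$ passes below $P$, because $\frac12\arctan\sqrt2<\pi/4$. It ends directly above $Q_4$, so it crosses the segment $PQ_4$ at a point interior to both. Since $3\sqrt2/4>1$, this point lies strictly north of $P$. As $\delta\to0$, $Q_3$ tends to $P$. Hence for small $\delta$ the segments $Q_1Q_2$ and $Q_3Q_4$ also cross strictly north of $P$, and their crossing is the planar Weber point.

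### Other cylindrical projections

Ohsawa remarks, without proof, that his Proposition 1 carries over to other cylindrical maps, and he names four. Our argument covers all four.

Consider a projection $x=c\lambda$, $y=h(\phi)$ with $c>0$, and suppose that no demand point is at the pole. Assume that $h'(\phi)\cos^2\phi$ is positive and nonincreasing on $[0,\pi/2)$. Then $h$ is an increasing concave function of $\tan\phi$, so

$$h(\phi_i)-h(\phi^*)\le h'(\phi^*)\cos^2\phi^*\,(\tan\phi_i-\tan\phi^*).$$

Using this in place of the second inequality of (4), we obtain Property A with

$$m_i=\frac{h(\phi_i)-h(\phi^*)}{c|\lambda_i|},\qquad \kappa=\frac{h'(\phi^*)\cos\phi^*}{c}.$$

The rest of the proof is unchanged. Thus, under (a1)–(a3) and with some $\lambda_i\ne0$, south is a descent direction whenever $\kappa=1$ or the data are symmetrical.

For the Mercator, cylindrical equal-area, Miller and Gall stereographic projections, $h'(\phi)\cos^2\phi$ is a positive multiple of

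$$\cos\phi,\qquad\cos^3\phi,\qquad\frac{\cos^2\phi}{\cos(4\phi/5)},\qquad\frac{\cos^2\phi}{1+\cos\phi},$$

respectively. All four functions decrease; for the third, the logarithmic derivative is $\frac45\tan\frac{4\phi}5-2\tan\phi\le0$. On the Mercator map $\kappa=1$ at every latitude, so symmetry is not needed there.

## 5. CONCLUSIONS

Both of Ohsawa's propositions follow from the estimate (4). When the standard parallel passes through the spherical Weber point, the map lowers the slope toward every demand point off its meridian. The north–south balance (1) therefore tips to the south. Changing the standard parallel multiplies all map slopes by one positive factor, and this does not disturb the cancellation within symmetrical pairs. Reflection in the equator gives the same results on the Southern Hemisphere, with north in place of south.

## APPENDIX

### Boundary cases in the proof of Property A

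The positions not covered by (4) are exactly those with $E_i=0$.

If $\lambda_i=0$, then $N_i=\sin(\phi_i-\phi^*)$ is nonzero and has the sign of $\phi_i-\phi^*$. Hence $m_i=s_i=\pm\infty$, and (3) holds with equality.

If $\lambda_i\ne0$, then either $\lambda_i=\pi$ and $N_i=\sin(\phi_i+\phi^*)>0$, or $\phi_i=\pi/2$ and $N_i=\cos\phi^*>0$. Hence $s_i=+\infty$ while $m_i$ is finite, and (3) is strict. □
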